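# The Value of One More Hypothesis: Learning Curves of Aggregated Proper Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner has properness number at most $k$ if its predictor is pieced together from $k$ hypotheses of the class. For multiclass problems of finite Graph dimension, three hypotheses give the optimal rate $1/m$ on $m$ examples, while some other learnable problems defeat every finite number. We ask how the learning curves of a single class at different properness numbers are related, and find that they are governed by composition of functions.

Let $g_1,g_2,\dots$ be concave and nondecreasing, suitably normalized, with $g_1$ at least logarithmic. We prove that some learnable class has optimal error $\Theta(g_k(m)/m)$ at every properness number $k$ if and only if $g_{k+k'}=O(g_k\circ g_{k'})$ for all $k,k'$. In particular, there is a class of DS dimension 1 that a randomized ERM learns at rate $\log m/m$, yet whose best aggregation of $k$ hypotheses has error $\Theta(\log^{\circ k}m/m)$, where $\log^{\circ k}$ is the $k$-fold iterated logarithm. Reaching the rate $1/m$ on this class takes $(1+o(1))\log^*m$ hypotheses. We also determine exactly which sequences arise as the limiting errors at properness numbers $1,2,3,\dots$.

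## 1 Introduction

Combining a few classifiers from a hypothesis class is among the simplest ways to improve on the best single one. In binary classification the size of this improvement is well understood. For a fixed class of finite VC dimension, Empirical Risk Minimization (ERM) has error $O(\log m/m)$ on $m$ realizable examples, and for some classes no proper learner does better (Bousquet et al., 2020).

Simon (2015) showed that a vote of $2k-1$ ERMs replaces the logarithm by its $k$-fold iterate. This suggested an infinite hierarchy of rates, but the hierarchy collapses. Hanneke (2016) and Larsen (2023) removed the logarithm with larger votes, and three voters are now known to suffice (Aden-Ali et al., 2024; Rawal and Zhivotovskiy, 2026).

Asilis, Høgsgaard, and Velegkas (2025a) brought these questions to multiclass classification. They defined the *properness number* of a predictor as the least number of hypotheses from which it can be assembled pointwise, and they identified two extremes. If the Graph dimension is finite, three hypotheses again give the rate $1/m$. On the other hand, there is a learnable class on which every learner of finite properness number fails.

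Much lies between these extremes. A class of infinite Graph dimension may have a good proper learner, even a good ERM, although other ERMs fail on it. Do three hypotheses still remove the logarithm for such a class? Can the hundredth hypothesis improve the rate, or can the second be useless? More generally:

> *As the properness number ranges over $1,2,3,\dots$, which sequences of learning curves can a single hypothesis class have?*

### 1.1 Results

Let $\varepsilon_k(m)$ be the minimax expected error on $m$ examples among possibly randomized learners of properness number at most $k$.

- **A characterization of learning curves.** Consider normalized concave functions $g_k$ with $g_1(x)=\Omega(\log x)$. Theorem 6 shows that some learnable class has $\varepsilon_k(m)=\Theta(g_k(m)/m)$ for every $k$ exactly when
$$g_{k+k'}=O(g_k\circ g_{k'})\qquad\text{for all }k,k'.$$
For instance, a proper rate of $m^{-1/2}$ always improves to $m^{-3/4}$ with two hypotheses and to $m^{-7/8}$ with three. There is one class on which all of these exponents are sharp.

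- **The iterated-logarithm hierarchy does not collapse.** Corollary 9 gives a class of DS dimension 1 with an ERM of error $O(\log m/m)$, for which $\varepsilon_k(m)=\Theta(\log^{\circ k}m/m)$ for every $k$. The lower bound allows any way of choosing and combining the hypotheses. The rate $1/m$ takes $(1+o(1))\log^*m$ hypotheses. It takes $\Omega(\log m/\log\log m)$ if a strict majority of them must be correct (Proposition 13).

- **A characterization of limiting errors.** Let $\eta_k=\lim_m\varepsilon_k(m)$. Theorem 14 shows that the sequences $(\eta_k)$ of learnable classes are exactly those for which $\eta_{k+k'}\le\eta_k\eta_{k'}$ and $(1-\eta_k)/k$ is nonincreasing. Hence the number of hypotheses needed for error $\epsilon$ is either $O(\log(1/\epsilon))$ or infinite for every $\epsilon<1$.

### 1.2 Techniques

The upper bound is a quantitative form of boosting by filtering (Schapire, 1990). A learner of error $g(m)/m$ misclassifies about $g(m)$ of $m$ fresh examples. A second learner trained on those examples leaves about $g(g(m))$.

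Our main contribution is a class on which nothing is substantially better than this procedure. Each of its hypotheses has a *level*, and it can be wrong for two reasons.

1. A point may veto the hypothesis. Vetoes become rarer as the level grows.
2. The hypothesis may carry the wrong *key* for the point. Keys are spread among the examples by polynomial secret sharing (Shamir, 1979), so a hypothesis of level $\ell$ is useless on a region that has supplied far fewer than $\ell$ examples.

High levels are therefore accurate on common points and fail on rare ones. Low levels reach the rare points but are less accurate. To do well on both, a learner must spend a hypothesis at each of the levels $g(m),g(g(m)),\dots$.

Every hypothesis added to help the learner is also a possible target. The vetoes must therefore be simple enough to learn, yet overlap enough that $k$ hypotheses cannot escape them.

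### 1.3 Related Work

**Binary classification.** Iterated logarithms first appeared as upper bounds in Simon (2015). Aden-Ali et al. (2024) showed that the $\log\log m$ factor is real for Simon's particular three-voter algorithm. A lower bound of this kind against all algorithms is impossible for binary classes, since three independent ERMs are optimal.

**Multiclass classification.** Learnability is characterized by the DS dimension (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022), and Pabbaraju (2026) obtained the optimal unrestricted rate. Brukhim et al. also build lists of labels by repeatedly covering the remaining examples, as our upper bound does.

Labels that reveal the identity of a hypothesis come from the first Cantor class (Daniely and Shalev-Shwartz, 2014; Daniely et al., 2015). Asilis et al. (2025b) connected proper classification to the covering problem of Ben-David et al. (2019), and we adopt that viewpoint. Asilis et al. (2026) added slightly corrupted hypotheses to a Cantor class to show that proper learning can require training error. Our vetoes play a similar role.

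**Finite aggregation.** The closest work is Asilis et al. (2025a), who also suggest studying how properness numbers scale with the sample size or the error. Høgsgaard et al. (2026) prove analogues of their results for regression. The lower bounds for aggregation in these papers either rule out learning altogether or concern the dimension factor in a rate of order $1/m$. Ours determine the dependence on $m$ at each properness number.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\mathbb F_q$ for the field with $q$ elements, and $g^{\circ k}$ for the $k$-fold iterate of $g$. We let $\log^*m$ be the number of applications of $\ln$ needed to bring $m$ to at most 2. Unless stated otherwise, implicit constants may depend on the class and on $k$, but not on $m$.

### 2.2 Learning Theory

Fix a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. The **error** of $f$ under a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ is $\mathcal L_{\mathcal D}(f)=\mathcal D\{(x,y):f(x)\ne y\}$. We call $\mathcal D$ **realizable** if some **target** $h\in\mathcal H$ has error zero. Learners may be randomized. We make the usual measurability assumptions, which hold automatically for the countable classes we construct.

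A set of points is **DS shattered** if there is a finite nonempty $\mathcal F\subseteq\mathcal H$ with the following property: for each $h\in\mathcal F$ and each point of the set, some member of $\mathcal F$ differs from $h$ at that point and agrees with $h$ at the others. The **DS dimension** is the largest size of such a set. A class is **learnable** when this dimension is finite.

**Definition 1.** A **$k$-learner** outputs a predictor $f$ and hypotheses $h_1,\dots,h_k\in\mathcal H$ such that $f(x)\in\{h_1(x),\dots,h_k(x)\}$ for all $x$. We set
$$\varepsilon_k(m)=\inf_{k\text{-learners }\mathcal A}\ \sup_{\mathcal D\text{ realizable}}\ \mathbb E_{S\sim\mathcal D^m}\,\mathcal L_{\mathcal D}(\mathcal A(S)),\qquad \eta_k=\lim_{m\to\infty}\varepsilon_k(m).$$
We write $\varepsilon_\infty(m)$ for the same infimum over all learners.

The $k$-learners are the learners of properness number at most $k$ in the sense of Asilis et al. (2025a). The limit exists because $\varepsilon_k(m)$ is nonincreasing in $m$.

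**Definition 2.** A function $g:[0,\infty)\to[0,\infty)$ is **regular** if it is concave and nondecreasing, and $g(x)=x$ on $[0,1]$.

For regular $g$, the ratio $g(x)/x$ is nonincreasing. Thus $1\le g(x)\le x$ for $x\ge1$, and $g(Cx)\le Cg(x)$ for $C\ge1$. We specify regular functions by their values on $[1,\infty)$. Examples are $x^\alpha$ for $\alpha\in[0,1]$, and $\operatorname{Log}x:=1+\ln x$.

We use two known results. The first follows by integrating the high-probability bound in the cited paper.

**Theorem 3** (Pabbaraju, 2026). *If $\mathcal H$ has DS dimension $d<\infty$, then $\varepsilon_\infty(m)=O((d+1)/m)$.*

**Theorem 4** (Aden-Ali et al., 2024; in this form, Rawal and Zhivotovskiy, 2026, Proposition 2.2). *Let $\mathcal C$ be a family of sets of VC dimension at most $d$. Let $A$ map each sequence of $n$ points to a member of $\mathcal C$ containing none of them. For every distribution $\mu$ and independent $S',S''\sim\mu^n$,*
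$$\mathbb E\,\mu\big(A(S')\cap A(S'')\big)\le C(d+1)/n,$$
*where $C$ is universal.*

Our classes all have the following form. Given an indexed family $(F_\tau)$ of subsets of $\mathcal X$, its **Cantor class** consists of the hypotheses
$$h_\tau(x)=\begin{cases}\star&x\in F_\tau,\\ \tau&x\notin F_\tau.\end{cases}$$
We say that $h_\tau$ **covers** the points of $F_\tau$ and **misses** the others. A **$\star$-distribution** is a realizable distribution all of whose labels are $\star$.

Under a $\star$-distribution, a $k$-learner errs wherever all of its hypotheses miss. It can be correct everywhere else by outputting their **union**, which predicts $\star$ when one of them does and follows the first hypothesis otherwise.

**Lemma 5.** *A Cantor class has DS dimension at most 1. If a $k$-learner has expected error at most $\epsilon$ on $m$ examples from every $\star$-distribution, then $\varepsilon_k(m)\le\epsilon+1/(m+1)$.*

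*Proof.* Suppose $\mathcal F$ shatters at least two points. A member with a label $\tau$ at one of them agrees there with no other hypothesis, which contradicts shattering. So all members are constantly $\star$ on these points, which also contradicts shattering.

For the second claim, output $h_\tau$ if a label $\tau$ appears in the sample, and run the given learner otherwise. If labels other than $\star$ have probability $p$, the expected error is at most $(1-p)^m(p+\epsilon)\le1/(m+1)+\epsilon$. ∎

## 3 Learning Curves of Aggregations

This section proves our main theorem. Necessity comes from the upper bound in Section 3.1, and sufficiency from the lower bound in Section 3.2.

**Theorem 6.** *Let $g_1,g_2,\dots$ be regular, with $g_1(x)=\Omega(\log x)$. The following are equivalent.*

1. *Some learnable class has $\varepsilon_k(m)=\Theta(g_k(m)/m)$ for every $k$.*
2. *Some class of DS dimension 1, with $\mathcal X$ and $\mathcal Y$ countable, has this property.*
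3. *For all $k,k'\ge1$, we have $g_{k+k'}(m)=O\big(g_k(g_{k'}(m))\big)$.*

### 3.1 Upper Bound

**Theorem 7.** *Let $g_1,\dots,g_r:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Suppose that, for each $i$, a $k_i$-learner $\mathcal A_i$ has expected error at most $g_i(n)/n$ on $n-1$ examples, for all $n\ge1$ and all realizable distributions. Then, for all $m\ge1$,*
$$\varepsilon_{k_1+\dots+k_r}(m)\le\frac{(2g_r)\circ\dots\circ(2g_1)(2^{-r}m)}{m}+\varepsilon_\infty(m).$$

*Proof.* Put $\nu_i=2^{i-r-1}m$ and $n_i=\lceil\nu_i\rceil$. Since $\sum_{i\le r}(n_i-1)<m$, the sample contains disjoint parts of sizes $n_1-1,\dots,n_r-1$.

Let $Z_0=\mathcal X\times\mathcal Y$. In round $i$, run $\mathcal A_i$ on the examples of part $i$ that lie in $Z_{i-1}$, and call its predictor $f_i$. Set
$$Z_i=\{(x,y)\in Z_{i-1}:f_i(x)\ne y\},\qquad p_i=\mathcal D(Z_i).$$

Condition on the earlier rounds, and suppose $p=p_{i-1}>0$. Then $\mathcal A_i$ receives $N\sim\operatorname{Bin}(n_i-1,p)$ independent examples from the realizable distribution $\mathcal D(\cdot\mid Z_{i-1})$. The conditional expectation of $p_i$ is therefore at most
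$$p\,\mathbb E\frac{g_i(N+1)}{N+1}=\frac1{n_i}\sum_{t=1}^{n_i}\binom{n_i}{t}p^t(1-p)^{n_i-t}g_i(t)\le\frac{g_i(n_ip)}{n_i}\le\frac{g_i(\nu_ip)}{\nu_i}.$$
Both inequalities use concavity and $g_i(0)\ge0$. The final bound also holds when $p=0$. Jensen's inequality now gives
$$\nu_{i+1}\mathbb Ep_i\le2g_i(\nu_i\mathbb Ep_{i-1}).$$
As $\nu_1=2^{-r}m$ and $\nu_{r+1}=m$, the first term in the theorem bounds $\mathbb Ep_r$.

Finally, train an unrestricted learner on the whole sample to obtain $f_0$. Predict $f_0(x)$ if it belongs to $\{f_1(x),\dots,f_r(x)\}$, and predict $f_1(x)$ otherwise. This is a $(k_1+\dots+k_r)$-learner. It errs only on $Z_r$ or where $f_0$ errs. ∎

### 3.2 Lower Bound

The Cantor classes of Daniely and Shalev-Shwartz (2014) and Asilis et al. (2025a) hide the target so well that the sample is of almost no use to a proper learner. We need a class in which the sample helps by a prescribed amount. The next theorem supplies one, in which the only substantial improvements come from composing the prescribed rates.

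**Theorem 8.** *Let $J=\{1\}$ or $J=\{1,2,\dots\}$. Let $(g_j)_{j\in J}$ be regular, with $g_1(x)=\Omega(\log x)$, and define*
$$\Phi_k(m)=\min\big\{g_{j_1}\circ\dots\circ g_{j_r}(m):\ r\ge0,\ j_t\in J,\ j_1+\dots+j_r\le k\big\},$$
*where the empty composition is the identity. There is a class of DS dimension 1, with $\mathcal X$ and $\mathcal Y$ countable, such that:*

*(a) For every $j\in J$, we have $\varepsilon_j(m)=O(g_j(m)/m)$. If $g_1=\operatorname{Log}$, a randomized ERM attains this bound for $j=1$.*

*(b) If $\Phi_k(m)>\lceil\log_2k\rceil+3$, then every $k$-learner has, on some realizable distribution, error at least*
$$\frac{\kappa\,\Phi_k(m)}{16m}$$
*with probability at least $1/2$. Here $\kappa=1$ if $J=\{1\}$, and $\kappa=2^{-k}$ otherwise.*

*(c) For all $m\ge1$, we have $\varepsilon_\infty(m)\ge1/(8m)$.*

We first derive the consequences, and then prove Theorem 8 in Sections 3.3–3.5.

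*Proof of Theorem 6.* Clearly (2) implies (1).

Assume (1). For each $k$, some $k$-learner satisfies the hypothesis of Theorem 7 with a constant multiple of $g_k$. That theorem with $r=2$, together with Theorem 3, gives
$$m\,\varepsilon_{k+k'}(m)=O\big(g_k(g_{k'}(m))+1\big).$$
Since $g_k(g_{k'}(m))\ge1$, we obtain (3).

Assume (3), and apply Theorem 8 with $J=\{1,2,\dots\}$. Part (a) gives the upper bounds. For the lower bounds, induction on $r$ and the inequality $g(Cx)\le Cg(x)$ show that
$$g_{j_1+\dots+j_r}=O(g_{j_1}\circ\dots\circ g_{j_r}).$$
Also $g_k=O(g_{k'})$ for $k'<k$, because $g_{k-k'}(x)\le x$. The minimum defining $\Phi_k$ is over finitely many compositions, so $g_k=O(\Phi_k)$. Finally, $\varepsilon_k(m)=\Omega(\Phi_k(m)/m)$. This follows from (b) when its condition holds, and from (c) otherwise. ∎

**Corollary 9.** *Let $g=\operatorname{Log}$, or $g(x)=x^\alpha$ with $0<\alpha<1$. There are a class of DS dimension 1 and a constant $C_g$, independent of $k$ and $m$, such that*
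$$\frac{g^{\circ k}(m)}{32m}\le\varepsilon_k(m)\le C_g\,\frac{g^{\circ k}(m)}{m}.$$
*The upper bound always holds, and the lower bound holds when $g^{\circ k}(m)>\log_2k+4$. For each sufficiently large constant $C$, the least $k$ with $\varepsilon_k(m)\le C/m$ is*
$$(1+o(1))\log^*m\quad\text{if }g=\operatorname{Log},\qquad\qquad(1+o(1))\frac{\ln\ln m}{\ln(1/\alpha)}\quad\text{if }g(x)=x^\alpha.$$

*Proof.* Apply Theorem 8 with $J=\{1\}$ and $g_1=g$. Then $\Phi_k=g^{\circ k}$, and (b) gives the lower bound.

By (a), some proper learner satisfies the hypothesis of Theorem 7 with the function $C_0g$, for a constant $C_0$. Both choices of $g$ satisfy $g(C_1y)\le g(C_1)g(y)$ for $C_1,y\ge1$. Choose $C_1\ge1$ with $2C_0g(C_1)\le C_1$. Induction gives $(2C_0g)^{\circ k}(m)\le C_1g^{\circ k}(m)$, and Theorems 7 and 3 give the upper bound.

For the last claim, the iterates of $x^\alpha$ are $m^{\alpha^k}$, while induction gives
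$$\ln^{\circ k}m\le\operatorname{Log}^{\circ k}m\le\ln^{\circ k}m+2\qquad(k\le\log^*m).$$
Thus $g^{\circ k}(m)\le4$ after the stated number of iterations, which suffices when $C\ge4C_g$.

Conversely, $\varepsilon_k(m)\le C/m$ forces $g^{\circ k}(m)\le T:=32C+\log_2k+4$. In the two cases this yields $\log^*m\le k+\log^*T$ and $\ln\ln m\le k\ln(1/\alpha)+\ln\ln T$, respectively. The terms involving $T$ are $o(k)$. ∎

### 3.3 The Construction

For $j\in J$ and $y\ge1$, define
$$\rho_j(y)=\sup\{\rho\ge1:g_j(\rho y)\le y\}\in[1,\infty].$$
This is nondecreasing in $y$, because $g_j(\rho y)/y$ is nonincreasing in $y$. By continuity and monotonicity of $g_j$, every real $x\ge0$ satisfies
$$x\le y\,\rho_j(y)\iff g_j(x)\le y.\tag{1}$$

The domain is a disjoint union of finite **blocks**, one for each pair of integers $U\ge b\ge3$. Within a block, set $L=4U$ and $z=4^b$, and let $q$ be the least prime that is at least $2^bL$. Put
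$$\Lambda=\{(j,\ell):j\in J,\ b\le\ell<L,\ j\le\ell\},\qquad N_{j,\ell}=\lfloor z\rho_j(\ell)\rfloor.$$

**Points.** A point of the block consists of:

- a **rank** $u\in[U]$ and an **abscissa** $a\in\mathbb F_q$;
- a **share** $v_{s,\theta}\in\mathbb F_q$ for all integers $b<s\le L$ and $u\le\theta\le U$;
- a **veto set** $w_{j,\ell}\subseteq[N_{j,\ell}]$ of size $z$ for each $(j,\ell)\in\Lambda$;
- a **color** $c_j\in[j]$ for each $j\in J$ with $j<L$.

If $\rho_j(\ell)=\infty$, we instead take $N_{j,\ell}=1$ and $w_{j,\ell}=\emptyset$. Note that only points of rank at most $\theta$ carry a share with second index $\theta$.

**Filters.** For $(j,\ell)\in\Lambda$, $i\in[N_{j,\ell}]$, and $\gamma\in[j]$, the **filter** of type $j$, level $\ell$, index $i$, and color $\gamma$ is
$$M(j,\ell,i,\gamma)=\{x:i\notin w_{j,\ell},\ c_j=\gamma\}.$$
A point **vetoes** this filter if $i\in w_{j,\ell}$. We also regard the whole block as a filter. It has no type and is the only filter of level $L$.

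**Keys.** A **key** is a family $P=(P_{s,\theta})$ of polynomials over $\mathbb F_q$, indexed by $b<s\le L$ and $\theta\in[U]$, with $\deg P_{s,\theta}<s$. For $b\le\ell\le L$, let
$$K_\ell(P)=\{x:v_{s,\theta}=P_{s,\theta}(a)\text{ for all }b<s\le\ell\text{ and }\theta\ge u\}.$$
These sets shrink as $\ell$ grows, and $K_b(P)$ is the whole block.

**Hypotheses.** An index $\tau=(M,P)$ consists of a filter, with its parameters, and a key from the same block. If $M$ has level $\ell$, set $F_\tau=M\cap K_\ell(P)$. The hypothesis $h_\tau$ inherits the parameters of its filter. Let $\mathcal H$ be the Cantor class of all these sets, over all blocks. Its domain and label set are countable.

*Proof of Theorem 8(c) and of the dimension claim.* Take two hypotheses of level $L$ in one block whose keys differ only in the constant term of $P_{L,1}$. They cover a common point of rank 2, and they disagree at a point of rank 1. In particular the DS dimension is positive, so it equals 1 by Lemma 5.

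Give the point of rank 1 mass $1/(2m)$ and the other point the remaining mass. Choose the target uniformly from the two hypotheses. The point of rank 1 is unseen with probability at least $1/2$, and it is then misclassified with probability at least $1/2$. ∎

### 3.4 Learning the Class

Fix a block and an integer $\ell\ge b$. We need one lemma on learning keys and one on learning filters.

Say that a point $x$ is **$\ell$-determined** by a sample $S$ if the set
$$\{a(x'):x'\in S,\ u(x')\le u(x)\}$$
contains $a(x)$ or has at least $\ell$ elements. Let $\mathcal C_\ell$ consist of the empty set and the complements, within the block, of all filters of level at most $\ell$.

**Lemma 10.** *(i) Let $b\le\lambda\le\min\{\ell,L\}$ and $S\subseteq K_\lambda(P)\cap K_\lambda(Q)$. Every point of $K_\lambda(P)$ that is $\ell$-determined by $S$ lies in $K_\lambda(Q)$.*

*(ii) Under any distribution on the block, a fresh point fails to be $\ell$-determined by $n$ independent points with probability at most $\ell/(n+1)$.*

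**Lemma 11.** *(i) The family $\mathcal C_\ell$ has VC dimension less than $8\ell$.*

*(ii) Under any distribution on the block, the largest mass of a member of $\mathcal C_\ell$ avoiding $m$ independent points has expectation $O((\ell+\ln m)/m)$, with a universal constant.*

*Proof of Theorem 8(a).* Fix $j\in J$ and $m\ge2$. By Lemma 5, it suffices to treat a $\star$-distribution. Let its target have key $P$ and level $\ell^*$. Any example reveals the block.

Set $\ell=\max\{j,\lceil g_j(m)\rceil\}$. By (1), we have $\rho_j(\ell')\ge\rho_j(g_j(m))\ge m/g_j(m)$ for all $\ell'\ge\ell$. Hence, for $(j,\ell')\in\Lambda$ with $\ell'\ge\ell$, each fixed point satisfies
$$\Pr_{i\in[N_{j,\ell'}]}[\,i\in w_{j,\ell'}\,]\le\frac2{\rho_j(\ell')}\le\frac{2g_j(m)}m,\tag{2}$$
where $i$ is uniform.

For a sample $T$, let $\sigma(T)$ be a hypothesis of least level that covers $T$, with ties broken in a fixed way. Call its level $\lambda(T)$. Samples from our distribution satisfy $\lambda(T)\le\ell^*$. Given the sample $S$, the learner distinguishes three cases.

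*Case 1: $\ell\le b$.* Draw $i$ uniformly and output the union of the $j$ hypotheses with filters $M(j,b,i,\gamma)$, $\gamma\in[j]$, and arbitrary keys. Keys are irrelevant at level $b$, so (2) bounds the expected error.

*Case 2: $\ell>b$ and $\lambda(S)>\ell$.* Here $\ell<\ell^*\le L$, so $(j,\ell)\in\Lambda$. Let $Q$ be the key of $\sigma(S)$. Draw $i$ uniformly and output the union of the hypotheses $(M(j,\ell,i,\gamma),Q)$ for $\gamma\in[j]$.

We have $S\subseteq K_\ell(P)\cap K_\ell(Q)$, and the test point lies in $K_\ell(P)$. By Lemma 10(i), it is missed only if it vetoes index $i$ or is not $\ell$-determined. This case contributes at most $2g_j(m)/m+\ell/(m+1)$ to the expected error.

*Case 3: $\ell>b$ and $\lambda(S)\le\ell$.* If $j=1$, output $\sigma(S)$. By Lemma 10(i), a test point is missed only if it is not $\ell$-determined or lies outside the filter of $\sigma(S)$. Lemmas 10(ii) and 11(ii) bound the contribution by $O((\ell+\ln m)/m)$.

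If $j\ge2$, take disjoint parts $S',S''$ of $S$, each of size $\lfloor m/2\rfloor$, and output the union of $\sigma(S')$ and $\sigma(S'')$. Both have level at most $\lambda(S)$. Define $A(T)$ to be the complement of the filter of $\sigma(T)$ when $T$ can be covered at level at most $\ell$, and set $A(T)=\emptyset$ otherwise.

A missed test point either lies in $A(S')\cap A(S'')$ or fails to be $\ell$-determined by one of the two parts. We bound the probabilities of these events without conditioning on the case. Theorem 4 and Lemmas 11(i) and 10(ii) give a contribution of $O(\ell/m)$.

These bounds are uniform over blocks. Since $\ell\le j+2g_j(m)$ and $g_1(m)=\Omega(\ln m)$, the total is $O(g_j(m)/m)$.

It remains to treat ERM when $j=1$ and $g_1=\operatorname{Log}$. In that case $\rho_1(y)=e^{y-1}/y$. Choose $\ell$ instead to be the least integer with $\rho_1(\ell)\ge4m$, so that $\ell=O(\ln m)$. In Cases 1 and 2, each point vetoes at most a $1/(2m)$ fraction of the indices, so the sample vetoes at most half of them. Draw $i$ uniformly from the rest. The output now covers $S$ in all three cases, and a test point vetoes $i$ with probability at most $1/m$. ∎

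We now prove the two lemmas.

*Proof of Lemma 10.* For (i), let $x$ be such a point, and fix $b<s\le\lambda$ and $\theta\ge u(x)$. Every sample point of rank at most $u(x)$ carries a share indexed by $(s,\theta)$. Thus $P_{s,\theta}$ and $Q_{s,\theta}$ agree at the abscissae of all these points. Either $a(x)$ is one of them, or there are at least $\ell\ge s$ of them and the polynomials coincide. In both cases $Q_{s,\theta}(a(x))=P_{s,\theta}(a(x))$.

For (ii), fix a sequence of $n+1$ points, and call an entry *bad* if the other $n$ do not $\ell$-determine it. Bad entries have distinct abscissae: of two entries with the same abscissa, one of largest rank is determined by the other. If there were $\ell+1$ bad entries, one of largest rank among them would be determined by the other $\ell$. So there are at most $\ell$ bad entries, and exchangeability gives the claim. ∎

*Proof of Lemma 11.* For (i), group the filters of level at most $\ell$ by type, level, and color. Counting the whole block as one group, there are at most $\ell^3$ groups. On $d$ points each group has at most $dz+1$ traces, since all indices vetoed by none of the points give the same trace. For $d=8\ell$, using $z\le4^\ell$ and $\ell\ge3$, the total number of traces is at most
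$$\ell^3(8\ell+1)4^\ell\le9\cdot64^\ell<2^{8\ell}.$$

For (ii), let $\mu$ be the distribution. Each nonempty member of $\mathcal C_\ell$ is the union of an event $\{c_j\ne\gamma\}$ and an event $\{i\in w_{j,\ell'}\}$, with $j,\ell'\le\ell$. The masses of all these events sum to at most $\ell^2+\ell^2z\le T:=2\ell^24^\ell$. For any $\epsilon>0$, the largest mass of such an event avoiding the sample has expectation at most
$$\epsilon+\sum_{E:\,\mu(E)>\epsilon}\mu(E)e^{-\epsilon m}\le\epsilon+Te^{-\epsilon m}.$$
Take $\epsilon=\ln(Tm)/m$, and double the bound to account for the two events. ∎

### 3.5 Hardness of the Class

Fix $k$, set $b=\lceil\log_2k\rceil+3$, and let $m\ge b$. We work in the block with parameters $b$ and $U=m$. Its parameters satisfy
$$k^2/z\le1/64,\qquad kL/q\le1/8,\qquad km/q\le1/32.$$

Draw a key $P$ uniformly at random. Let $\mathcal D_P$ draw the rank, abscissa, veto sets, and colors independently and uniformly, set $v_{s,\theta}=P_{s,\theta}(a)$, and attach the label $\star$. The hypothesis of level $L$ with key $P$ realizes $\mathcal D_P$.

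Hypotheses from other blocks miss the whole support. We may therefore assume that all output hypotheses belong to this block. For each rank $u$, put $s(u)=\max\{4u,b+1\}\le L$.

**Lemma 12.** *Let a randomized procedure map $S\sim\mathcal D_P^m$ to $k$ hypotheses.*

*(i) With probability at least $1/2$ over $P$, $S$, and the procedure, there are sets $G_1,\dots,G_m\subseteq\mathbb F_q$, each of size at least $7q/8$, with the following property. For every $u$, each output hypothesis of level at least $s(u)$ misses all points of the support with rank $u$ and abscissa in $G_u$.*

*(ii) Fix $r\le k$ filters of types $j_t$ and levels $\ell_t<L$. A point drawn from $\mathcal D_P$ vetoes all of them with probability at least $\frac{63}{64}\prod_{t=1}^r\rho_{j_t}(\ell_t)^{-1}$.*

*Proof of Theorem 8(b).* Since $m\ge\Phi_k(m)>b$, the setup above applies. Fix an outcome for which Lemma 12(i) holds. We bound from below the mass missed by all $k$ hypotheses.

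*Choosing colors.* Let $r_j$ be the number of output hypotheses of type $j$. We impose one condition on each color $c_j$ of the test point.

- If $r_j<j$, require $c_j$ to differ from the colors of all these hypotheses. This has probability at least $1-r_j/j\ge1/(r_j+1)\ge2^{-r_j}$.
- If $r_j\ge j$, require $c_j$ to equal a fixed color in $[j]$ that they use least often. This has probability $1/j\ge2^{-r_j}$. Call the hypotheses of type $j$ with that color *active*. There are at most $r_j/j$ of them.

All the conditions hold together with probability at least $2^{-k}$, and with probability 1 when $J=\{1\}$. When they hold, every inactive hypothesis of level below $L$ misses the point.

List the active hypotheses in order of their levels $\ell_1\le\dots\le\ell_r$, and let $j_1,\dots,j_r$ be their types. By construction, $j_1+\dots+j_r\le k$.

*Summing over ranks.* Define
$$R_t=\prod_{i\le t}\rho_{j_i}(\ell_i),\qquad t(u)=|\{t:\ell_t<s(u)\}|,\qquad\Sigma=\sum_{u=1}^m\frac1{R_{t(u)}},$$
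with $R_0=1$ and $1/\infty=0$.

A test point of rank $u$ is missed by every hypothesis if its colors satisfy our conditions, its abscissa lies in $G_u$, and it vetoes the first $t(u)$ active hypotheses. These three events are independent. By Lemma 12, the error is at least
$$\kappa\cdot\frac78\cdot\frac{63}{64}\cdot\frac\Sigma m\ge\frac{\kappa\Sigma}{2m}.\tag{3}$$

*Recovering a composition.* Put $B=\max\{b,8\Sigma\}$ and $y_t=BR_t$. We claim that
$$\ell_t\le y_{t-1}\quad(1\le t\le r),\qquad\text{and}\qquad m\le y_r.\tag{4}$$
The last inequality follows from $\Sigma\ge m/R_r$. The first is immediate when $\ell_t\le b$. Otherwise $4\le\ell_t<4m$, and at least $\ell_t/8$ ranks satisfy $u\le\ell_t/4$. Each of them has $s(u)\le\ell_t$, and hence $t(u)\le t-1$. Therefore $\Sigma\ge\ell_t/(8R_{t-1})$, which proves (4).

If $y_{t-1}$ is finite, then (4) and the monotonicity of $\rho_{j_t}$ give
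$$y_t=y_{t-1}\,\rho_{j_t}(\ell_t)\le y_{t-1}\,\rho_{j_t}(y_{t-1}).$$
By (1), every real $x\in[0,y_t]$ then satisfies $g_{j_t}(x)\le y_{t-1}$. This conclusion is trivial if $y_{t-1}=\infty$. Starting from $m\le y_r$ and applying it for $t=r,\dots,1$, we obtain
$$\Phi_k(m)\le g_{j_1}\circ\dots\circ g_{j_r}(m)\le y_0=B.$$

Since $\Phi_k(m)>b$, it follows that $8\Sigma\ge\Phi_k(m)$. By (3), the error is at least $\kappa\Phi_k(m)/(16m)$. This happens with probability at least $1/2$ for random $P$, and hence for some fixed $P$. ∎

*Proof of Lemma 12.* For (i), let $T_u$ count the sample points of rank at most $u$. Then
$$\Pr[\exists u:T_u\ge4u]\le\sum_{u\ge1}\binom m{4u}\Big(\frac um\Big)^{4u}\le\sum_{u\ge1}\Big(\frac e4\Big)^{4u}<0.3.$$

Condition on the randomness of the procedure and on a sample with $T_u<4u$ for all $u$. The outputs are now fixed, and $P$ is uniform among the keys consistent with the sample. The sample constrains each polynomial of $P$ separately.

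Only points of rank at most $u$ constrain $P_{s(u),u}$, and there are fewer than $s(u)$ of them. This polynomial is therefore uniform over at least $q$ possibilities. Except with probability $km/q\le1/32$, every output key $Q$ satisfies $Q_{s(u),u}\ne P_{s(u),u}$ for every $u$.

In that event, let $G_u$ be the set of abscissae at which each of these $k$ polynomials $Q_{s(u),u}$ differs from $P_{s(u),u}$. Distinct polynomials of degree below $L$ agree at fewer than $L$ places, so $|G_u|\ge q-kL\ge7q/8$. A hypothesis of level at least $s(u)$ checks the share $v_{s(u),u}$ of every point of rank $u$. It therefore misses all the points in question. The total failure probability is less than $1/2$.

For (ii), we may assume that every $\rho_{j_t}(\ell_t)$ is finite. Any $n\le k$ distinct indices all belong to $w_{j,\ell}$ with probability
$$\prod_{t=0}^{n-1}\frac{z-t}{N_{j,\ell}-t}\ge\Big(\frac{1-k/z}{\rho_j(\ell)}\Big)^n.$$
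Different veto sets are independent, and a repeated index imposes no further condition. The claim follows from $(1-k/z)^k\ge1-k^2/z\ge63/64$. ∎

## 4 Strict Majorities and Limiting Errors

The upper bounds of Asilis et al. (2025a) hold in a strong sense: outside a set of mass $O(1/m)$, more than half of the voters are correct. We first show that the existence of one good ERM does not yield such a guarantee. On our class, a strict majority of bounded size keeps the full logarithm.

**Proposition 13.** *Take the class of Corollary 9 with $g=\operatorname{Log}$. Suppose $\ln m\ge2kb$, where $b=\lceil\log_2k\rceil+3$. For every procedure that outputs $k$ hypotheses, there is a realizable distribution such that, with probability at least $1/2$, the examples on which at most $k/2$ of them are correct have mass at least $\ln m/(20km)$.*

*Proof.* Use the distributions of Section 3.5 and the event of Lemma 12(i). Let $t=\lceil k/2\rceil$, and let $\lambda$ be the $t$-th smallest level among the outputs. It suffices to bound the mass on which at least $t$ outputs miss.

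Suppose first that $\lambda>\ln m/(2k)$, so that $\lambda>b$. At least $k-t+1\ge t$ outputs have level at least $\lambda$. They all miss the points with rank $u\le\lambda/4$ and abscissa in $G_u$. These points have mass at least $\frac78\cdot\frac\lambda{8m}\ge\frac{\ln m}{20km}$.

Otherwise $\lambda\le\ln m/(2k)<L$. Since $\rho_1(\ell)\le e^\ell$, Lemma 12(ii) shows that the $t$ outputs of lowest level are all vetoed with probability at least $\frac{63}{64}e^{-\lambda t}\ge\frac{63}{64}m^{-1/2}$. This also exceeds the claimed bound. Averaging over $P$ completes the proof. ∎

A strict majority therefore needs $\Omega(\log m/\log\log m)$ voters to reach the rate $1/m$ on this class. The proposition does not apply to plurality votes, which can be correct without a strict majority. Those remain subject to Corollary 9.

We turn to classes on which a bounded number of hypotheses may not drive the error to zero. Theorem 6 ignores constant factors, so it does not describe the limiting errors $\eta_k$. These admit an exact characterization.

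**Theorem 14.** *A sequence $\beta_1,\beta_2,\dots\in[0,1]$ equals $(\eta_k)$ for some learnable class if and only if*
$$\beta_{k+k'}\le\beta_k\beta_{k'}\qquad\text{and}\qquad\frac{1-\beta_{k+1}}{k+1}\le\frac{1-\beta_k}k\qquad\text{for all }k,k'\ge1.\tag{5}$$
*The class can be taken to have DS dimension 1, with $\mathcal X$ and $\mathcal Y$ countable.*

*Proof.* We begin with necessity. For every $a>\eta_k$, some $k$-learner has expected error at most $a$ on all samples of size at least some $m_0$. It satisfies the hypothesis of Theorem 7 with $g(x)=ax+m_0$. Doing the same for $a'>\eta_{k'}$ and applying Theorems 7 and 3 gives $\varepsilon_{k+k'}(m)\le aa'+O(1/m)$. This proves the first inequality.

For the second, take the output $f,h_1,\dots,h_{k+1}$ of a $(k+1)$-learner. Assign each $x$ to the first hypothesis that agrees with $f$ there. Discard a uniformly random hypothesis, and use a surviving one on the points assigned to it. The result is a $k$-learner that retains at least a $k/(k+1)$ fraction of the expected accuracy.

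*The class.* Now assume (5). The first inequality shows that $(\beta_k)$ is nonincreasing. We build one block for each $t\ge1$, using the least prime $q\ge t^2$. Its points are the tuples $(a,v,w_1,\dots,w_t)$, where $a,v\in\mathbb F_q$ and $w_j:[t]\to\{0,1,\dots,j\}$ has exactly $\lfloor\beta_jt\rfloor$ zeros. The block carries two kinds of sets:

- *graphs* $\{v=P(a)\}$, for polynomials $P$ of degree less than $t$;
- *cells* $\{w_j(i)=\gamma\}$, for $j,i\in[t]$ and $\gamma\in[j]$.

Let $\mathcal H$ be the Cantor class of all these sets. It contains distinct functions, so it has DS dimension 1 by Lemma 5.

*Proof that $\eta_k\le\beta_k$.* Consider a $\star$-distribution on block $t$. If $t\ge k$, draw $i\in[t]$ uniformly and output the union of the cells $\{w_k(i)=\gamma\}$ for $\gamma\in[k]$. Each point is missed with probability at most $\beta_k$. The blocks with $t<k$ carry finitely many hypotheses in total, so ERM has uniformly vanishing error on them. Lemma 5 gives the claim.

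*Proof that $\eta_k\ge\beta_k$.* Fix $m$ and take $t>\max\{m,k\}$. Draw $P$ uniformly, and use the uniform distribution on its graph, labeled $\star$. Given the sample, $P$ is uniform over at least $q$ polynomials. So, except with probability $k/q$, none of the output graphs is that of $P$. In that case they together cover mass at most $kt/q\le k/t$.

Group the distinct output cells of block $t$ by their pair $(j,i)$, and reveal the corresponding values $w_j(i)$ of a test point one at a time. Given the earlier values, $w_j(i)$ is zero with probability at least $\beta_j-(k+1)/t$, and otherwise it is uniform on $[j]$. A group of $r\le j$ cells therefore misses the point with conditional probability at least
$$1-\frac rj(1-\beta_j)-\frac{k+1}t\ \ge\ \beta_r-\frac{k+1}t,$$
by the second inequality in (5).

The group sizes $r_1,r_2,\dots$ sum to at most $k$. By the first inequality in (5), all the cells miss with probability at least
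$$\prod_e\beta_{r_e}-\frac{k(k+1)}t\ \ge\ \beta_k-\frac{k(k+1)}t.$$
Hence $\varepsilon_k(m)\ge\beta_k-k(k+2)/t-k/q$. Let $t\to\infty$. ∎

Define the **properness complexity** of a class at error $\epsilon$ as $\pi(\epsilon)=\min\{k:\eta_k<\epsilon\}$, with $\min\emptyset=\infty$. This makes precise a notion suggested by Asilis et al. (2025a).

**Corollary 15.** *Every learnable class satisfies exactly one of the following.*

1. *$\eta_k=1$ for every $k$.*
2. *$\pi(\epsilon)=O(\log(1/\epsilon))$ as $\epsilon\to0$, and $O(\log m)$ hypotheses suffice for expected error $O(1/m)$.*

*Both logarithmic bounds are attained. Moreover, for every $\alpha\in(0,1]$, some class has $\pi(\epsilon)=\Theta(\log^\alpha(1/\epsilon))$.*

*Proof.* If some $\eta_k<1$, then $\eta_{rk}\le\eta_k^r$, which gives the bound on $\pi$. In particular, $\eta_{k'}<1/4$ for some $k'$. Theorem 7 then applies to $r$ copies of a $k'$-learner with $g(x)=x/4+m_0$, and yields
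$$\varepsilon_{rk'}(m)\le4^{-r}+4m_0/m+\varepsilon_\infty(m).$$
Take $r=\lceil\log_4m\rceil$ and use Theorem 3.

For the examples, let $\beta_k=2^{-k^{1/\alpha}}$. This sequence satisfies the first inequality in (5). It satisfies the second because $\beta_k\le1/(k+1)$ implies $(1-\beta_k)/k\ge1/(k+1)$. The choice $\alpha=1$ shows that neither logarithmic bound can be improved. ∎

## 5 Conclusion

Aggregating proper learners composes their learning curves. Among regular rates with $g_1$ at least logarithmic, this is the only constraint relating different properness numbers. In particular, having a good ERM does not imply that a bounded aggregation is optimal.

Two questions remain. First, Theorem 6 does not cover proper rates that fall below $\log m/m$. Second, our lower bounds apply to deterministic learners as well, but the learners in Theorems 8(a) and 14 choose a random index. We do not know whether the same characterizations hold when all learners must be deterministic.
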